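\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\sf E}}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\Cov}{\operatorname{cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\M}{\mathbb M_n}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T_n}
\newcommand{\bv}{\mathrm{bv}}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Proportional Mean Residual Life Model under Case-cohort Design with Limited Follow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The large sample theory of Ma, Shi and Zhou for the proportional mean residual life model under the case-cohort design requires follow-up to cover the support of the failure time. We remove this requirement, and also the requirement that the subcohort be a non-vanishing fraction of the cohort. Whenever the regression vector is nonzero, a weighted least squares estimator of this vector and of the unrestricted baseline mean residual life is consistent and asymptotically normal, however early follow-up ends. We bound its risk in finite samples, uniformly in the length of follow-up, the subcohort size and the effect size, and prove matching minimax lower bounds. With a subcohort at least comparable in size to the number of cases, Wald intervals are valid throughout the range in which the baseline can be estimated consistently, and a score confidence region is valid outside that range as well.
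\end{abstract}

\section{Introduction}

The mean residual life $m(t\mid Z)=\E(T-t\mid T>t,Z)$ of a failure time $T$ expresses prognosis as an amount of remaining time. The proportional mean residual life model of Oakes and Dasu \cite{OD} relates it to a $p$-vector of covariates by
\begin{equation}\label{model}
m(t\mid Z)=m_0(t)\exp(\beta^\top Z),
\end{equation}
where the baseline $m_0$ is unspecified. Estimators were given in \cite{MZ} for uncensored data and in \cite{CC,CJLC} for censored data. The relation of (\ref{model}) to hazard models is discussed in \cite{GK}.

When failures are rare and covariates are costly, the case-cohort design of Prentice \cite{Pr} measures $Z$ only on the cases and on a random subcohort. Ma, Shi and Zhou \cite{MSZ} adapted the equations of \cite{CC} to this design by inverse probability weighting. Their main theorem gives consistency, asymptotic normality of the regression estimator and weak convergence of the baseline estimator. The weighting approach was extended in \cite{JZL} to generalized mean residual life models and to nested case-control sampling.

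The theorem of \cite{MSZ} assumes that the support of the censoring time reaches the end of the support of $T$. This condition is customary for mean residual life, but it is at odds with the design: a study of a rare disease ends while most of its subjects are free of the disease. Several responses to limited follow-up are known in other models. Mansourvar, Martinussen and Scheike \cite{MMS} change the target to a restricted mean residual life. Zhao, Ma, Lin and Li \cite{Z1,Z2} study index models, and in \cite{Z2} relax complete follow-up by letting the end of the study grow with the sample size under a tail condition. Closest in spirit to our work, Ding and Nan \cite{DN} show that in a linear model the mean survival time can be estimated consistently from a finite window, provided that a covariate with nonzero coefficient is unbounded. We know of no corresponding result for (\ref{model}), and of no result on how the attainable accuracy depends on the length of follow-up.

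In this paper we estimate the parameters of (\ref{model}) from a fixed or shrinking window $[0,\tau]$, with bounded covariates and covariate-dependent censoring. Let $n$ and $\tilde n$ be the sizes of the cohort and the subcohort, and put $\eps=\min(n\tau,\tilde n)^{-1/2}$. We show that the minimax rates for $m_0$ and $\beta$ are
\[
\min(1,\eps/s)\quad\text{and}\quad \eps+|\beta|\min(1,\eps/s),\qquad s=\tau|\beta|+\kappa(\beta),
\]
where $\kappa$ is an explicit second-order term determined by the types of the covariates. One estimator attains both rates. For a fixed distribution with $\beta\ne0$ it has all three properties established in \cite{MSZ}, whereas the estimator of \cite{MSZ} is then inconsistent.

We use several existing ideas. The differential equation for the baseline and the weights are those of \cite{CC,MSZ}; we leave the boundary value free and estimate it. The criterion is the least squares form \cite{MS} of the additive hazards equations of Lin and Ying \cite{LY}, whose case-cohort version is due to \cite{KL}. The loss of identification at $\beta=0$ is of the kind studied in \cite{AC}. Reparametrizing along a poorly identified curve is an idea found in \cite{HM}, and inverting a test to obtain a confidence region under weak identification follows \cite{SW}.

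Section 2 defines the estimator and states the results. Section 3 works out the rates for three covariate designs. Section 4 contains concluding remarks, and the proofs are in the Appendix.

\section{Estimating Equations and Theoretical Results}

Let $T>0$ and the censoring time $C$ be independent given $Z$, and let $Q$ be the law of $Z$. Follow-up stops at $\tau$, so that $C\le\tau$. Put $\tilde T=\min(T,C)$, $\delta=1(T\le C)$, $N(t)=\delta1(\tilde T\le t)$ and $Y(t)=1(\tilde T\ge t)$. We assume (\ref{model}) for $0\le t\le\tau$, with true values $\beta_*$ and $m_*$. Write $\rho_\beta(z)=\exp(-\beta^\top z)$ and $\rho_*=\rho_{\beta_*}$. The hazard on $[0,\tau]$ is then
\begin{equation}\label{hazard}
\lambda(t\mid z)=\frac{m_*'(t)+\rho_*(z)}{m_*(t)},
\end{equation}
and $M(t)=N(t)-\int_0^tY(y)\lambda(y\mid Z)\,dy$ is a martingale.

The cohort consists of $n$ independent subjects. Independently of their data, a subcohort of size $\tilde n\ge1$ is drawn without replacement, with indicators $\xi_i$. We observe every $(\tilde T_i,\delta_i,\xi_i)$, and we observe $Z_i$ if $\delta_i=1$ or $\xi_i=1$. With $\pi_i=\delta_i+(1-\delta_i)\xi_in/\tilde n$, define
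\[
R_n(t)=\frac1n\sum_{i=1}^n\pi_iY_i(t),\qquad
\E_{n,t}f=\frac{\sum_i\pi_iY_i(t)f(t,Z_i)}{nR_n(t)},\qquad
\Lambda_n(t)=\int_0^t\frac{\sum_idN_i(y)}{nR_n(y)}.
\]
Their population versions are $R(t)=\E Y(t)$, $\E_tf=\E\{f(t,Z)\mid\tilde T\ge t\}$ and $\Lambda(t)=\int_0^t\E_y\lambda\,dy$. Variances and covariances carry the same subscripts.

The estimator is built in two steps. First, for $\theta=(\beta,\mu)$, we solve the weighted baseline equation
\begin{equation}\label{ode}
dm(t)=m(t-)\,d\Lambda_n(t)-\E_{n,t}\rho_\beta\,dt,\qquad m(0)=\mu .
\end{equation}
Let $\Lambda_n\{y\}$ be the jump of $\Lambda_n$ at $y$. The solution is
\[
m_n(t;\theta)=\Pi_n(t)\{\mu-I_n(t;\beta)\},\qquad
\Pi_n(t)=\prod_{y\le t}(1+\Lambda_n\{y\}),\qquad
I_n(t;\beta)=\int_0^t\frac{\E_{n,y}\rho_\beta}{\Pi_n(y)}\,dy .
\]
Dropping the subscript $n$ always denotes the population version, with $\Pi=e^\Lambda$. By (\ref{hazard}), $m(t;\theta_*)=m_*(t)$ for $\theta_*=(\beta_*,\mu_*)$ and $\mu_*=m_*(0)$. In \cite{MSZ} the constant of integration is fixed by $m(\tau)=0$. Here it is an unknown parameter.

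Second, we fit the part of the hazard that depends on $z$. Put
\[
u_n(t,z;\theta)=\frac{\rho_\beta(z)-1}{m_n(t;\theta)},\qquad \phi_n=u_n-\E_{n,t}u_n,
\]
\begin{equation}\label{crit}
L_n(\theta)=\frac1{n\tau}\sum_{i=1}^n\pi_i\int_0^\tau\Big\{\tfrac12\phi_n(t,Z_i;\theta)^2Y_i(t)\,dt-\phi_n(t,Z_i;\theta)\,dN_i(t)\Big\}.
\end{equation}
The associated estimating function is $U_n=-\partial L_n/\partial\theta$. For a constant $K\ge2$, let $\hat\theta=(\hat\beta,\hat\mu)$ be a measurable minimizer of $L_n$ over the compact set
\[
\Theta_n=\{\theta:\ |\beta|\le2K,\ \ (2K)^{-1}\le m_n(t;\theta)\le2K\text{ for }0\le t\le\tau\},
\]
and let $\hat m(t)=m_n(t;\hat\theta)$. If $R_n(\tau)=0$ or $\Theta_n$ is empty, set $\hat\beta=0$ and $\hat m=1$. The minimization is in $p+1$ dimensions and involves no smoothing.

The regularity conditions are as follows.
\begin{enumerate}
\item[C1] $0<\tau\le K$ and $\Pr(C=\tau\mid Z)\ge1/K$.
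\item[C2] $Z\in[-K,K]^p$, the eigenvalues of $\Var(Z)$ are at least $1/K$, and $|\beta_*|\le K$.
\item[C3] On $[0,\tau]$, $1/K\le m_*\le K$ and $m_*$ is Lipschitz with constant $K$.
\item[C4] One of the following holds.
\begin{enumerate}
\item[(a)] $\tau\ge1/K$. In this case we call every coordinate of $Z$ quantitative.
\item[(b)] $Z$ splits into blocks. Each block is either a factor, with values in $\{0,\be_1,\dots,\be_k\}$ for some $k\ge1$, or a single quantitative coordinate. Moreover $Q\ge Q^\circ/K$, where $Q^\circ$ is a fixed product law over the blocks that charges every level of each factor and has at least three support points in each quantitative coordinate.
\end{enumerate}
\item[C5] $\lambda(t\mid Z)\ge1/K$ on $[0,\tau]$, and $\tilde n\ge n\tau/K$.
\end{enumerate}
Here the $\be_j$ are unit coordinate vectors.

Condition C1 says that some subjects are followed until the study closes. A longer study may be cut at any $\tau$ for which C1 and C3 hold. For a fixed $\tau$, C4 is no restriction. Its part (b) lets us treat rare events: time is measured in units comparable with life expectancy, the probability of being a case is $O(\tau)$, and $\tau$ may tend to zero. Condition C5 is needed only for confidence statements. It asks for a subcohort at least comparable with the number of cases, and allows $\tilde n/n\to0$. No information matrix is assumed to be nonsingular.

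Let $\kappa(\beta)$ be the maximum of $|\beta_j\beta_k|$ over the pairs $(j,k)$, including $j=k$, that do not lie in a common factor. An empty maximum is zero. Define
\begin{equation}\label{rates}
\eps=\min(n\tau,\tilde n)^{-1/2},\qquad s=\tau|\beta_*|+\kappa(\beta_*),\qquad
a_m=\min(1,\eps/s),\qquad a_\beta=\eps+|\beta_*|a_m,
\end{equation}
with $a_m=1$ if $s=0$. Under C4(a), $s$ is of order $|\beta_*|$ and $a_\beta$ is of order $\tilde n^{-1/2}$.

For a function $f(t,z)$ write $\zeta(f)=\int_0^\tau f(t,Z)\,dM(t)$ and
\[
\M f=\frac1{n\tau}\sum_{i=1}^n\pi_i\zeta_i(f),\qquad
V(f)=\frac{\E\{\delta f(\tilde T,Z)^{\otimes2}\}}{n\tau^2}+\Big(\frac1{\tilde n}-\frac1n\Big)\frac{\Var\{(1-\delta)\zeta(f)\}}{\tau^2}.
\]
For nonrandom $f$, $V(f)$ is the variance of $\M f$. We estimate it by
\[
V_n(f;\theta)=\frac1{(n\tau)^2}\sum_{i=1}^n\delta_if(\tilde T_i,Z_i)^{\otimes2}+\Big(\frac1{\tilde n}-\frac1n\Big)B_n(f;\theta),
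\]
where $B_n(f;\theta)$ is the empirical covariance matrix, over the subcohort, of
\begin{equation}\label{sub}
\frac{1-\delta_i}\tau\int_0^{\tilde T_i}f(t,Z_i)\{d\Lambda_n(t)+\phi_n(t,Z_i;\theta)\,dt\}.
\end{equation}
The influence functions are built from the following quantities, all depending on $\theta$:
\begin{align*}
J_n&=\frac{\partial u_n}{\partial\theta},\qquad A_n=\frac1\tau\int_0^\tau R_n(t)\Var_{n,t}(J_n)\,dt,\\
\Gamma_n(t,z)&=J_n(t,z)-\E_{n,t}J_n+\frac{m_n(t)}{\Pi_n(t)R_n(t)}\int_t^\tau\frac{\Pi_n(y)R_n(y)\Cov_{n,y}(J_n,\rho_\beta)}{m_n(y)^2}\,dy,\\
\Psi_n&=A_n^{-1}\Gamma_n,\qquad
\Phi_{n,y}(t,z)=\frac{\partial m_n(y)}{\partial\theta^\top}\Psi_n(t,z)+\tau1(t\le y)\frac{\Pi_n(y)m_n(t)}{\Pi_n(t)R_n(t)} .
\end{align*}
Let $J,A,\Gamma,\Psi,\Phi_y$ be the population versions at $\theta_*$, and let $\hat\Psi,\hat\Phi_y$ be the sample versions at $\hat\theta$. Finally, define the score statistic
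\[
S_n(\theta)=U_n(\theta)^\top V_n\{\Gamma_n(\theta);\theta\}^{+}U_n(\theta),
\]
where $+$ denotes the Moore--Penrose inverse.

All constants below depend only on $K$, $p$ and $Q^\circ$. In limit statements, $\tilde n$, $\tau$ and the law of $(T,C,Z)$ may change with $n$.

\begin{theorem}\label{main}
Assume C1--C4.

(i) There is a constant $K_1$ such that, for all $n\ge\tilde n\ge1$,
\[
\E|\hat\beta-\beta_*|\le K_1a_\beta,\qquad \E\sup_{0\le t\le\tau}|\hat m(t)-m_*(t)|\le K_1a_m .
\]

(ii) If $\eps/s\to0$, then for $j\le p$ and uniformly in $y\in[0,\tau]$,
\[
\hat\beta_j-\beta_{*j}=\M\Psi_j+o_p\{\eps(1+|\beta_{*j}|/s)\},\qquad
\hat m(y)-m_*(y)=\M\Phi_y+o_p(\eps/s).
\]
In particular, let $\tau$ and the law be fixed, with $\beta_*\ne0$, $\tilde n\to\infty$ and $\tilde n/n\to q\in[0,1]$. Then $\tilde n^{1/2}(\hat\beta-\beta_*,\hat m-m_*)$ converges weakly in $\mathbb R^p\times\ell^\infty[0,\tau]$ to a centred Gaussian limit. For any finite vector $f$ of the functions $\Psi_j$ and $\Phi_y$, the corresponding limiting covariance matrix is
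\begin{equation}\label{limcov}
\tau^{-2}\big[q\,\E\{\zeta(f)^{\otimes2}\}+(1-q)\Var\{(1-\delta)\zeta(f)\}\big],
\end{equation}
and $\tilde nV_n(\hat f;\hat\theta)$ estimates it consistently.

(iii) If C5 holds and $\eps/s\to0$, then for $j\le p$ and any sequence $y\in[0,\tau]$, each of
\[
\frac{\hat\beta_j-\beta_{*j}}{V_n(\hat\Psi_j;\hat\theta)^{1/2}}\quad\text{and}\quad
\frac{\hat m(y)-m_*(y)}{V_n(\hat\Phi_y;\hat\theta)^{1/2}}
\]
converges in law to $N(0,1)$.

(iv) If C5 holds and $\eps\to0$, with no condition on $s$, the region $\{\theta\in\Theta_n:S_n(\theta)\le\chi^2_{p+1,1-\alpha}\}$ contains $\theta_*$ with probability at least $1-\alpha+o(1)$. The probability tends to $1-\alpha$ if $\beta_*\ne0$ for all $n$.
\end{theorem}

The next result shows that neither bound in (i) can be improved. In particular, the condition $\eps/s\to0$ in (ii) and (iii) is exactly the condition for uniformly consistent estimation of the baseline.

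\begin{theorem}\label{lower}
Let $Q$, $\beta_*$ and $\tau\le K$ satisfy C2 and C4, and let $n\tau\ge1$. There are constants $c>0$ and $K'$, and laws $P_0,P_1,P_2$ of $(T,C,Z)$ with parameters $(\beta^{(k)},m^{(k)})$, with the following properties. Each law satisfies (\ref{model}) for all $t\ge0$, and satisfies C1--C4 and the hazard bound in C5 with $K'$ in place of $K$. Under $P_0$, $Z\sim Q$, $\beta^{(0)}=\beta_*$ and $m^{(0)}\equiv1$. For any estimators $\check m,\check\beta$ based on the case-cohort data,
\[
\max_{k\in\{0,1\}}P_k\{|\check m(0)-m^{(k)}(0)|\ge c\,a_m\}\ge\tfrac14,\qquad
\max_{k\in\{0,2\}}P_k\{|\check\beta-\beta^{(k)}|\ge c\,a_\beta\}\ge\tfrac14 .
\]
The value of $a_m$ at $P_1$ and that of $a_\beta$ at $P_2$ are within constant factors of their values at $P_0$. If $\beta_*=0$, the data have the same law under $P_0$ and $P_1$, so the baseline is not identified.
\end{theorem}

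A new estimator is needed for these conclusions. The estimating function of \cite{MSZ} is
\[
U_n^0(\beta)=\frac1n\sum_{i=1}^n\pi_i\int_0^\tau(Z_i-\E_{n,t}Z)\{m_n^0(t;\beta)\,dN_i(t)-Y_i(t)\rho_\beta(Z_i)\,dt\},
\]
where $m_n^0(t;\beta)=\int_t^\tau e^{\Lambda_n(t)-\Lambda_n(y)}\E_{n,y}\rho_\beta\,dy$.

\begin{proposition}\label{incons}
Let $\tau$ and the law be fixed, assume C1--C3, and let $\tilde n\to\infty$. If $\beta_*\neq0$, there is a fixed neighbourhood of $\beta_*$ in which, with probability tending to one, $U_n^0$ has no zero.
\end{proposition}

This does not contradict \cite{MSZ}, whose support condition fails when $m_*(\tau)>0$. The three results are proved in the Appendix.

\section{Examples}

In this section C4(b) and C5 hold and $n\tau\ge1$. Thus $\eps^{-2}$ has the order of the expected number of cases, $n\tau$, and the rates coincide with those for the full cohort.

\emph{A binary exposure.} By (\ref{hazard}), $\lambda(t\mid1)-\lambda(t\mid0)=(e^{-\beta_*}-1)/m_*(t)$. If $\beta_*\ne0$, this difference determines $m_*'/m_*$. Then $\lambda(t\mid0)-m_*'/m_*=1/m_*$ determines $m_*$, and $\beta_*$ follows. Identification therefore comes from the change of the hazard difference over time, which is hard to see in a short window. Here $\kappa=0$, and for fixed $\beta_*\ne0$ both optimal rates are $\min\{1,(n\tau^3)^{-1/2}\}$. Uniformly consistent estimation is possible if and only if $n\tau^3\to\infty$. A diverging number of cases does not suffice.

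\emph{Quantitative covariates.} Now $\kappa(\beta)$ is of order $|\beta|^2$, because the curvature of $\rho_\beta$ in $z$ is a second source of information. For fixed $\beta_*\ne0$, both rates equal $(n\tau)^{-1/2}$, however small $\tau$ is. In general $a_\beta$ is of order $\eps+\min\{|\beta_*|,\eps/(\tau+|\beta_*|)\}$. Maximizing over $\beta_*$ gives the global minimax rate
\[
\min\{(n\tau^3)^{-1/2},\,(n\tau)^{-1/4}\}.
\]

\emph{A mixed design.} Let $Z_1$ be Bernoulli and $Z_2$ uniform, as in the simulations of \cite{MSZ}, and let them be independent. Then $\kappa(\beta)=|\beta_2|\max(|\beta_1|,|\beta_2|)$. For fixed $\beta_*\ne0$, the rates are those of the second example if $\beta_{*2}\ne0$, and those of the first if $\beta_{*2}=0$.

\section{Concluding Remarks}

The support condition in the case-cohort theory of the proportional mean residual life model can be replaced by the presence of a covariate effect, and $s$ measures how much information that effect supplies. For fixed $\tau$, the regression estimator has rate $\tilde n^{-1/2}$ uniformly in $\beta_*$, including at zero. We do not claim a normal limit at $\beta_*=0$. There the baseline is not identified, and Theorem \ref{main}(iv) should be used.

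The results have limitations. Optimality is proved for rates and not for asymptotic variances. The estimator uses a known bound $K$ on the parameters, and we have not studied it numerically. Finally, any statement about an unrestricted mean from a finite window is an extrapolation. Here it rests on the validity of (\ref{model}) at $t=\tau$, which concerns unobserved lifetimes and cannot be verified from the data.

\section{Appendix}

We write $a\lesssim b$ or $a=O(b)$ for a bound up to a constant, and $a\asymp b$ for bounds in both directions. Put $\kappa=\kappa(\beta_*)$, and note that $s\lesssim|\beta_*|\lesssim1$. By exchangeability we may take the subcohort to be the first $\tilde n$ subjects. With $\mathbb P_k$ the empirical law of the first $k$ subjects and $P$ their common law,
\begin{equation}\label{split}
\frac1n\sum_i\pi_iX_i=\mathbb P_n(\delta X)+\mathbb P_{\tilde n}\{(1-\delta)X\}=\mathbb P_nX+(\mathbb P_{\tilde n}-\mathbb P_n)\{(1-\delta)X\}.
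\end{equation}
The last two terms are uncorrelated, which gives the formula for $V(f)$. By C1--C3 the hazard is bounded. Hence $\Pr(\delta=1)\lesssim\tau$ and $R\asymp1$, and the law of $Z$ given $\tilde T\ge t$ has a $Q$-density bounded above and away from zero.

Let $\mathcal Z$ be the product of the sets of levels of the factors and of one interval $[-K,K]$ for each quantitative coordinate. It contains $0$, every $\be_j$, and $\be_j+\be_k$ for every pair in the definition of $\kappa$. For functions $f(z)$, $c(t)$ and $f(t,z)$, define
\begin{align*}
\|f\|_\cA&=\inf\Big\{\sum_{\nu\in\mathbb N_0^p}|c_\nu|(2K)^{|\nu|}:\ f(z)=\sum_\nu c_\nu z^\nu\text{ on }\mathcal Z\Big\},\\
\|c\|_\bv&=\sup|c|+\text{(total variation of $c$ on $[0,\tau]$)},\\
\|f\|_\cV&=\inf\Big\{\sum_k\|c_k\|_\bv\|f_k\|_\cA:\ f(t,z)=\sum_kc_k(t)f_k(z)\Big\}.
\end{align*}
These are Banach algebra norms that dominate the supremum norm. The map $\beta\mapsto\rho_\beta$ is smooth into $\cA$, with derivatives bounded on bounded sets. Write $\sd$ for the standard deviation under $Q$. For bounded $\beta$, C2 gives $\sd(\rho_\beta)\asymp\sd(\beta^\top Z)\asymp|\beta|$.

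Put
\begin{align*}
F_n(t;f)&=\tau^{-1}(\mathbb P_n-P)\{N(t)f(Z)\},\qquad
H_n(t;f)=\frac1n\sum_i\pi_iY_i(t)f(Z_i)-\E\{Y(t)f(Z)\},\\
\eta_n&=\sum_\nu(2K)^{-|\nu|}\Big\{\sup_t|F_n(t;z^\nu)|+\sup_t|H_n(t;z^\nu)|\Big\}.
\end{align*}
Then $|F_n(t;f)|+|H_n(t;f)|\le\eta_n\|f\|_\cA$. Let $\Omega_n=\{\eta_n\le c_0\}$, where $c_0$ is a sufficiently small constant. Finally define $w_\theta=u_n(\theta)-u_n(\theta_*)$ and
\begin{align*}
\langle f,g\rangle_n&=\frac1\tau\int_0^\tau R_n(t)\Cov_{n,t}(f,g)\,dt,\qquad\|f\|_n^2=\langle f,f\rangle_n,\\
\cT f&=f-\E_{n,t}f+\frac{m_*(t)}{\Pi_n(t)R_n(t)}\int_t^\tau\frac{\Pi_n(y)R_n(y)\Cov_{n,y}(f,\rho_*)}{m_n(y;\theta_*)m_*(y)}\,dy .
\end{align*}

\begin{lemma}\label{emp}
(a) $\E\eta_n\lesssim\eps$, and $|\M f|\lesssim\eta_n\|f\|_\cV$ for every $f$, random or not.

(b) On $\Omega_n$, the functions $R_n^{\pm1}$ and $\Pi_n^{\pm1}$ have bounded $\bv$-norms, and $\|\E_{n,\cdot}f\|_\bv\lesssim\|f\|_\cA$. For $|\beta|\le2K$, $I_n$ and its first two $\beta$-derivatives have $\bv$-norms $O(\tau)$. Uniformly in $t$ and such $\beta$,
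\begin{gather*}
|R_n-R|\le\eta_n,\qquad|\E_{n,t}f-\E_tf|\lesssim\eta_n\|f\|_\cA,\\
|\Lambda_n-\Lambda|+|\Pi_n-\Pi|+|I_n-I|+|\partial_\beta I_n-\partial_\beta I|+|m_n(t;\theta_*)-m_*(t)|\lesssim\tau\eta_n .
\end{gather*}
Also, $\Theta_n$ contains a ball of constant radius about $\theta_*$.

(c) On $\Omega_n$, $\|\cT f\|_\cV\lesssim\|f\|_\cV$, and for $\theta\in\Theta_n$,
\begin{equation}\label{basic}
L_n(\theta)-L_n(\theta_*)=\tfrac12\|w_\theta\|_n^2-\M\cT w_\theta .
\end{equation}
\end{lemma}

\begin{proof}
(a) For a VC-subgraph class with envelope $G$, the expected supremum of $|\mathbb P_k-P|$ is at most $(PG^2/k)^{1/2}$ times a constant depending on the VC index \cite[Theorems 2.6.7 and 2.14.1]{VW}. For fixed $\nu$, the classes indexed by $t$ in $F_n$ and, through (\ref{split}), in $H_n$ consist of nested indicators times a fixed function. Their envelopes are $K^{|\nu|}\delta/\tau$ and $K^{|\nu|}$. So the term with index $\nu$ in $\eta_n$ has mean $O(2^{-|\nu|}\eps)$, which is summable. For a product $c(t)f(z)$,
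\begin{equation}\label{Mrep}
\M(cf)=\int_0^\tau c(t)\,dF_n(t;f)-\frac1\tau\int_0^\tau c(t)H_n\{t;\lambda(t\mid\cdot)f\}\,dt .
\end{equation}
Integration by parts and $\|\lambda(t\mid\cdot)\|_\cA\lesssim1$ give the second claim.

(b) The claims for $R_n$ and $\E_{n,t}$ follow from the bound on $H_n$, from $R\asymp1$ and from the monotonicity of each $Y_i$. Next,
\[
\Lambda_n(t)-\Lambda(t)=\tau\int_0^t\frac{dF_n(y;1)}{R_n(y)}+\int_0^t\Big(\frac1{R_n}-\frac1R\Big)\,d\E N=O(\tau\eta_n).
\]
Since $\Lambda$ is continuous, every jump of $\Lambda_n$ is $O(\tau\eta_n)$. As $\Lambda_n(\tau)\lesssim\tau$, we get $0\le\Lambda_n-\log\Pi_n\le\sum_y\Lambda_n\{y\}^2\lesssim\tau\eta_n$. The remaining claims follow from the formulas for $I_n$ and $m_n$, together with C2 and C3.

(c) The norm bound follows from (b). By (\ref{hazard}), $\lambda-u(\theta_*)$ depends only on $t$. Substituting $dN_i=dM_i+Y_i\lambda\,dt$ in (\ref{crit}) therefore gives
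\begin{equation}\label{pre}
L_n(\theta)-L_n(\theta_*)=\tfrac12\|w_\theta\|_n^2+\langle w_\theta,u_n(\theta_*)-u(\theta_*)\rangle_n-\M(w_\theta-\E_{n,t}w_\theta).
\end{equation}
By (\ref{hazard}) and (\ref{ode}), $X=m_n(\cdot\,;\theta_*)-m_*$ satisfies $X(0)=0$ and $dX=X(t-)\,d\Lambda_n+m_*\sum_i\pi_i\,dM_i/(nR_n)$. Hence
\begin{equation}\label{base}
m_n(y;\theta_*)-m_*(y)=\tau\Pi_n(y)\,\M\Big\{1(t\le y)\frac{m_*(t)}{\Pi_n(t)R_n(t)}\Big\}.
\end{equation}
Insert (\ref{base}) in $u_n(\theta_*)-u(\theta_*)=-(\rho_*-1)X/\{m_n(\theta_*)m_*\}$. Changing the order of integration in (\ref{pre}) then yields (\ref{basic}).
\end{proof}

The poorly identified direction is described by the following curve. For $|x|$ below a small constant, let
\[
b_j(x)=\begin{cases}(1+x)\beta_{*j},&j\text{ quantitative},\\
-\log\{1+(1+x)(e^{-\beta_{*j}}-1)\},&j\text{ in a factor},\end{cases}
\]
and let $k_x=(1+x)(\rho_*-1)-(\rho_{b(x)}-1)$. Then $b(0)=\beta_*$ and $k_0=0$, and differentiation gives
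\begin{equation}\label{curve}
|b_j'(x)|\asymp|\beta_{*j}|,\qquad |b_j''(x)|\lesssim\beta_{*j}^2 .
\end{equation}

\begin{lemma}\label{alg}
(a) $\|\partial_xk_x\|_\cA+\|\partial_x^2k_x\|_\cA\lesssim\kappa$.

(b) Under C4(b), if $|\beta|\le2K$ and $f$ is a linear combination of $1$, $\rho_*$ and $\rho_\beta$, then $\|f\|_\cA\lesssim\|f\|_{L_2(Q)}$.
\end{lemma}

\begin{proof}
(a) For a block $B$, let $a_B=\exp(-\beta_{*B}^\top z_B)-1$, so that $\|a_B\|_\cA\lesssim|\beta_{*B}|$. On $\mathcal Z$,
\[
\exp\{-b_B(x)^\top z_B\}=1+(1+x)a_B+q_B(x).
\]
Here $q_B=0$ for a factor. For a quantitative coordinate $j$,
\[
q_B(x)=\sum_{l\ge2}\{(1+x)^l-(1+x)\}(-\beta_{*j}z_j)^l/l!,
\]
which is $O(\beta_{*j}^2)$ in $\cA$, as are its first two derivatives. Expand the products over blocks in $\rho_*$ and $\rho_{b(x)}$. In $k_x$ the terms that consist of a single $a_B$ cancel. Every other term contains some $q_B$, or $a_Ba_{B'}$ with $B\ne B'$. Such a term and its first two derivatives are $O(\kappa)$.

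(b) For a quantitative coordinate $j$, consider the solutions $\psi$ of $\partial(\partial+\beta_{*j})(\partial+\beta_j)\psi=0$. They include $1$, $e^{-\beta_{*j}z}$ and $e^{-\beta_jz}$. Take the basis whose initial vectors $(\psi,\psi',\psi'')(0)$ are the three unit vectors. It depends continuously on $(\beta_{*j},\beta_j)$. Its derivatives at zero grow at most geometrically, so its $\cA$-norms are bounded.

Since $(\partial+a)\psi=e^{-az}\partial(e^{az}\psi)$, repeated use of Rolle's theorem shows that a nonzero solution has at most two real zeros. The Gram matrix of the basis under the $j$th marginal of $Q^\circ$ is thus nonsingular. By compactness its smallest eigenvalue is bounded below. For a factor, use the indicators of its levels as a basis.

The function $f$ lies in the span of the tensor products of these bases, whose Gram matrix under $Q^\circ$ is the tensor product of the Gram matrices. The coefficients of $f$, and hence $\|f\|_\cA$, are therefore $O(\|f\|_{L_2(Q^\circ)})=O(\|f\|_{L_2(Q)})$.
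\end{proof}

The next lemma is the main step. It is an identification inequality that holds on the whole of $\Theta_n$. For $\theta\in\Theta_n$ put $\Delta=|\theta-\theta_*|$ and
\[
r(t)=\frac{m_n(t;\theta)}{m_n(t;\theta_*)}=\frac{\mu-I_n(t;\beta)}{\mu_*-I_n(t;\beta_*)},\qquad
h_t=r(t)\rho_*-\rho_\beta,\qquad g_t=h_t-\{r(t)-1\}.
\]
The jumps cancel in the ratio, so $r$ is Lipschitz. Direct calculation gives
\begin{equation}\label{ident}
r'(t)=\frac{\E_{n,t}h_t}{m_n(t;\theta_*)},\qquad
g_t=g_0+\{r(t)-r(0)\}(\rho_*-1),\qquad
w_\theta=-\frac{g_t}{m_n(t;\theta)} .
\end{equation}

\begin{lemma}\label{key}
On $\Omega_n$, for every $\theta\in\Theta_n$,
\[
\|w_\theta\|_\cV+\|g_0\|_\cA+s\Delta\lesssim\|w_\theta\|_n,\qquad
|\beta-\beta_*|\lesssim\|w_\theta\|_n+|\beta_*|\Delta .
\]
\end{lemma}

\begin{proof}
Assume $\Delta>0$. We have $r\asymp1$, and the identity
\[
\mu-\mu_*=\{r(t)-1\}\{\mu_*-I_n(t;\beta_*)\}+I_n(t;\beta)-I_n(t;\beta_*)
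\]
shows that $|r(t)-1|+|\beta-\beta_*|\asymp\Delta$ for every $t$. Thus $\|h_t\|_\cA+|r'(t)|\lesssim\Delta$. Also $|h_t(z)|\gtrsim|\log r(t)+(\beta-\beta_*)^\top z|$, so C2 gives $\|h_t\|_{L_2(Q)}\ge c_1\Delta$ for a constant $c_1>0$.

Put $\sigma(t)=\sd(h_t)=\sd(g_t)$ and $\bar\sigma^2=\tau^{-1}\int_0^\tau\sigma(t)^2dt$. The function $\sigma$ has Lipschitz constant $O(|\beta_*|\Delta)$. We first prove the lemma with $\bar\sigma$ in place of $\|w_\theta\|_n$.

\emph{Step 1: variation in time.} We claim that $\tau|\beta_*|\Delta\lesssim\bar\sigma$. Let $c_2<c_1/2$ be a small constant. If $\sigma\ge c_2\Delta$ somewhere, then $\sigma\ge c_2\Delta/2$ on an interval of length $\gtrsim\tau$. Hence $\bar\sigma\gtrsim\Delta$, which suffices.

Otherwise $|\int h_t\,dQ|\ge c_1\Delta/2$ for all $t$, and this integral has constant sign by continuity. Furthermore,
\[
\Big|\E_{n,t}h_t-\int h_t\,dQ\Big|\lesssim\sigma(t)+\eta_n\Delta\le(c_2+c_0)\Delta .
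\]
For small $c_2$ and $c_0$, (\ref{ident}) shows that $r'$ has constant sign and $|r'|\gtrsim\Delta$. Thus, for $t\le\tau/2$,
\[
\sigma(t)+\sigma(t+\tau/2)\ge|r(t+\tau/2)-r(t)|\sd(\rho_*)\gtrsim\tau|\beta_*|\Delta .
\]
Averaging over $t$ proves the claim. The Lipschitz bound now gives $\sigma(0)\le\bar\sigma+O(\tau|\beta_*|\Delta)\lesssim\bar\sigma$.

\emph{Step 2: the norm of $g_0$.} We have
\begin{equation}\label{g0}
g_0=(1-\rho_{\beta-\beta_*})+(\rho_*-1)\{r(0)-\rho_{\beta-\beta_*}\},
\end{equation}
and the last term is $O(|\beta_*|\Delta)$ in $\cA$. Taking standard deviations gives $|\beta-\beta_*|\lesssim\bar\sigma+|\beta_*|\Delta$.

Under C4(a), Step 1 gives $|\beta_*|\Delta\lesssim\bar\sigma$, so (\ref{g0}) yields $\|g_0\|_\cA\lesssim\bar\sigma$. Under C4(b), Lemma \ref{alg}(b) gives $\|g_0-\int g_0\,dQ\|_\cA\lesssim\sigma(0)$. Since $g_0$ vanishes at $z=0$, this also bounds $|\int g_0\,dQ|$, and again $\|g_0\|_\cA\lesssim\bar\sigma$. By (\ref{ident}) and Step 1,
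\[
\|g\|_\cV+\|w_\theta\|_\cV\lesssim\|g_0\|_\cA+\tau|\beta_*|\Delta\lesssim\bar\sigma .
\]

\emph{Step 3: curvature in $z$.} Let $\psi=1+r(0)(\rho_*-1)=\rho_\beta+g_0$. For a pair $(j,k)$ in the definition of $\kappa$,
\[
\psi(\be_j+\be_k)-\psi(\be_j)\psi(\be_k)=r(0)\{1-r(0)\}(e^{-\beta_{*j}}-1)(e^{-\beta_{*k}}-1).
\]
The left side vanishes if $\psi$ is replaced by $\rho_\beta$. Hence $\kappa|r(0)-1|\lesssim\|g_0\|_\cA$. Evaluating $g_0$ at the unit vectors gives $|\beta-\beta_*|\lesssim\|g_0\|_\cA+|r(0)-1|$. Therefore $\kappa\Delta\lesssim\bar\sigma$, and with Step 1, $s\Delta\lesssim\bar\sigma$.

\emph{Step 4: the empirical norm.} By Lemma \ref{emp}(b), applied to $g_t$ and $g_t^2$, and by Step 2,
\[
\Var_{n,t}(g_t)=\Var_t(g_t)+O(\eta_n\bar\sigma^2),\qquad \Var_t(g_t)\gtrsim\sigma(t)^2 .
\]
Since $R_n/m_n(\cdot\,;\theta)^2\asymp1$, integration gives $\|w_\theta\|_n\gtrsim\bar\sigma$ when $c_0$ is small.
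\end{proof}

\noindent{\it Proof of Theorem \ref{main}(i).}
On $\Omega_n$ we have $L_n(\hat\theta)\le L_n(\theta_*)$. Lemmas \ref{emp} and \ref{key} give $\|w_{\hat\theta}\|_n^2\lesssim\eta_n\|w_{\hat\theta}\|_\cV\lesssim\eta_n\|w_{\hat\theta}\|_n$. As $\Theta_n$ is bounded, it follows that
\begin{equation}\label{rate}
\|w_{\hat\theta}\|_\cV\lesssim\|w_{\hat\theta}\|_n\lesssim\eta_n,\qquad|\hat\theta-\theta_*|\lesssim\min(1,\eta_n/s).
\end{equation}
Hence $|\hat\beta-\beta_*|\lesssim\eta_n+|\beta_*|\min(1,\eta_n/s)$, and
\[
\sup|\hat m-m_*|\lesssim|\hat\theta-\theta_*|+\tau\eta_n\lesssim\min(1,\eta_n/s).
\]
These two bounds also hold off $\Omega_n$, where the errors are bounded and $\eta_n>c_0$. Take expectations and apply Jensen's inequality. \qed

\begin{lemma}\label{lim}
Let $\eps\to0$. In each part $f$ is nonrandom but may depend on $n$.

(a) If $\|f\|_\cA\lesssim1$, then $\M(cf)=o_p(\eps)$ uniformly over functions $c(t)$ with $\|c\|_\bv\lesssim1$ and $\sup|c|\lesssim\eta_n$.

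(b) If $\|f\|_\cV\lesssim1$ and $\sup|\hat f-f|=o_p(1)$, then $V_n(\hat f;\theta)=V(f)+o_p(\eps^2)$ for $\theta=\hat\theta$ and for $\theta=\theta_*$.

(c) Suppose that C5 holds, $f$ is scalar, $\|f\|_\cV\lesssim1$ and $\tau^{-1}\int_0^\tau R\Var_t(f)\,dt\gtrsim1$. Then $V(f)\asymp\eps^2$, and $\M f/V(f)^{1/2}$ converges in law to $N(0,1)$.
\end{lemma}

\begin{proof}
(a) Let $X_n(x)=\eps^{-1}\M\{1(t\le x\tau)f\}$ for $0\le x\le1$. Then $\sup|X_n|=O_p(1)$. We check that $X_n$ is asymptotically equicontinuous, using (\ref{Mrep}). The second term there contributes a function with Lipschitz constant $O(\eta_n/\eps)=O_p(1)$. The first is a bounded multiple of the centred sum of the independent processes $(n\tau)^{-1/2}N_i(x\tau)f(Z_i)$. These are uniformly $o(1)$ and are indexed by a VC class. Their squared envelopes sum to $O_p(1)$, and the second moments of their increments sum to $O(|x-x'|)$. Equicontinuity follows from \cite[Theorem 2.11.1]{VW}.

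We conclude by the approximation argument of \cite{Gill}. If $X_n^k$ is the linear interpolant of $X_n$ on $k$ equal intervals, then
\[
\eps^{-1}|\M(cf)|\lesssim k\sup|c|\sup|X_n|+\|c\|_\bv\sup|X_n-X_n^k|.
\]
Let $n\to\infty$ and then $k\to\infty$.

(b) We have $(n\tau)^{-1}\sum_i\delta_i=O_p(1)$ and $n\tau\to\infty$. Chebyshev's inequality gives
\[
(n\tau)^{-1}\sum_i\delta_i\hat f(\tilde T_i,Z_i)^{\otimes2}=\tau^{-1}\E\{\delta f(\tilde T,Z)^{\otimes2}\}+o_p(1).
\]
In (\ref{sub}), replacing $\hat f$ by $f$ costs $o_p(1)$ uniformly in $i$, because $\Lambda_n(\tau)\lesssim\tau$ on $\Omega_n$. Replacing $d\Lambda_n+\phi_n\,dt$ by $d\Lambda+\phi(\theta_*)\,dt=\lambda\,dt$ then costs $O(\eta_n)$, by integration by parts, Lemma \ref{emp}(b) and (\ref{rate}). The resulting variables $-\tau^{-1}(1-\delta_i)\zeta_i(f)$ are bounded, independent and identically distributed, and $\tilde n\to\infty$. Their empirical covariance is thus consistent. Finally, $(n\tau)^{-1}$ and $\tilde n^{-1}$ are at most $\eps^2$.

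(c) The bound $V(f)\lesssim\eps^2$ follows from $\Pr(\delta=1)\lesssim\tau$ and $|(1-\delta)\zeta(f)|\lesssim\tau$. By C5,
\[
V(f)\ge\frac1{n\tau^2}\int_0^\tau\E(Y\lambda f^2)\,dt\ge\frac1{Kn\tau^2}\int_0^\tau R\Var_t(f)\,dt\gtrsim\frac1{n\tau}\asymp\eps^2 .
\]
By (\ref{split}), $\M f$ has mean zero and is a sum of independent terms, each of which is $O(\eps^2)$. Lindeberg's theorem applies.
\end{proof}

\noindent{\it Proof of Theorem \ref{main}(ii).}
We work on $\Omega_n$, whose probability tends to one. Up to and including (\ref{score}), we use only $s>0$ and $\eps\to0$.

Introduce local coordinates $v=(\gamma,sx)\in\mathbb R^p\times\mathbb R$ by
\[
\theta(v)=\big(b(x)+\gamma,\ (1+x)\mu_*\big),\qquad W(v)=w_{\theta(v)} .
\]
For a small constant $c_3$ and $|v|\le c_3s$, we have $\theta(v)\in\Theta_n$. In these coordinates $r(0)=1+x$ and
\begin{equation}\label{glocal}
g_t=k_x-\{\rho_{b(x)+\gamma}-\rho_{b(x)}\}+\frac{(1+x)I_n(t;\beta_*)-I_n\{t;b(x)+\gamma\}}{\mu_*-I_n(t;\beta_*)}\,(\rho_*-1).
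\end{equation}
By Lemmas \ref{emp}(b) and \ref{alg}(a), the $\cV$-norms of $g$, $\partial_xg$ and $\partial_x^2g$ are $O(\kappa+|\gamma|+\tau|\beta_*|)=O(s)$. All derivatives of $g$ and of $1/m_n$ in $(\gamma,x)$, up to order two, are $O(1)$. Since $W=-g/m_n$,
\begin{equation}\label{smooth}
\|\partial_vW\|_\cV\lesssim1,\qquad\|\partial_v^2W\|_\cV\lesssim1/s\qquad(|v|\le c_3s).
\end{equation}
Evaluating (\ref{glocal}) at $t=0$ and at the unit vectors gives $|\gamma|\lesssim\|g_0\|_\cA+\kappa|x|$. So Lemma \ref{key} yields
\begin{equation}\label{coer}
|v|\lesssim\|W(v)\|_n
\end{equation}
whenever $b(x)$ is defined and $\theta(v)\in\Theta_n$.

Let
\[
D=\frac{\partial\theta}{\partial v^\top}(0)=\begin{pmatrix}\mathrm{Id}_p&b'(0)/s\\0&\mu_*/s\end{pmatrix}.
\]
Its rows satisfy $|D_j|\asymp1+|\beta_{*j}|/s$ for $j\le p$. The matrices $sD$ and $D^{-1}$ are bounded. Put
\[
J_n^\circ=\partial_vW(0)=D^\top J_n(\theta_*),\quad A_n^\circ=D^\top A_n(\theta_*)D,\quad A^\circ=D^\top AD,\quad\Gamma^\circ=D^\top\Gamma .
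\]
By (\ref{smooth}), and by (\ref{coer}) with $v\to0$, the eigenvalues of $A_n^\circ$ are of order one.

Since $g=0$ at $v=0$, we have $J_n^\circ=-\partial_vg/m_n(\cdot\,;\theta_*)$. By (\ref{glocal}), each of its coordinates is a sum of two products $c(t)f(z)$. Here $f$ is one of the nonrandom functions $z_j\rho_*$, $s^{-1}\partial_xk_x|_{x=0}$ and $(\rho_*-1)/|\beta_*|$, all bounded in $\cA$. Because $\tau|\beta_*|\le s$, Lemma \ref{emp}(b) shows that each $c$ has bounded $\bv$-norm and is uniformly within $O(\eta_n)$ of its population version.

It follows that $A_n^\circ=A^\circ+O(\eta_n)$, so the eigenvalues of $A^\circ$ are of order one for large $n$. It also follows that $\|\Gamma^\circ\|_\cV\lesssim1$, and that each coordinate of $\cT J_n^\circ-\Gamma^\circ$ is a sum of three products covered by Lemma \ref{lim}(a). Differentiating (\ref{basic}), we obtain
\begin{equation}\label{score}
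D^\top U_n(\theta_*)=\M\cT J_n^\circ=\M\Gamma^\circ+o_p(\eps).
\end{equation}

Now let $\eps/s\to0$. By (\ref{rate}) and (\ref{coer}), with probability tending to one $\hat\theta=\theta(\hat v)$, where $\hat v=(\hat\gamma,s\hat x)$ and $|\hat v|\lesssim\eta_n=o_p(s)$. The vector $\tilde v=(A_n^\circ)^{-1}\M\cT J_n^\circ$ obeys the same bound. For $|v|\lesssim\eta_n$, (\ref{basic}) and (\ref{smooth}) give
\[
L_n\{\theta(v)\}-L_n(\theta_*)=\tfrac12v^\top A_n^\circ v-v^\top\M\cT J_n^\circ+O(\eta_n^3/s).
\]
Comparison of the values at $\hat v$ and $\tilde v$ shows that $|\hat v-\tilde v|^2\lesssim\eta_n^3/s=o_p(\eps^2)$. Hence $\hat v=(A^\circ)^{-1}\M\Gamma^\circ+o_p(\eps)$. By (\ref{curve}),
\[
\hat\beta_j-\beta_{*j}=D_j\hat v+O_p(\beta_{*j}^2\eps^2/s^2)=D_j\hat v+o_p(\eps|D_j|),\qquad\hat\mu-\mu_*=D_{p+1}\hat v .
\]
As $\Psi=D(A^\circ)^{-1}\Gamma^\circ$, this proves the expansion of $\hat\beta_j$ and gives $\hat\theta-\theta_*=\M\Psi+o_p(\eps/s)$.

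Let $\dot m(y)=\partial_\theta m(y;\theta_*)$, which is bounded. Uniformly in $y$,
\[
\hat m(y)-m_n(y;\theta_*)=\dot m(y)^\top(\hat\theta-\theta_*)+O(\eta_n|\hat\theta-\theta_*|+|\hat\theta-\theta_*|^2).
\]
In (\ref{base}), Lemmas \ref{emp} and \ref{lim}(a) allow us to replace $\Pi_n,R_n$ by $\Pi,R$, with uniform error $o_p(\tau\eps)$. Adding the two expressions gives the expansion of $\hat m$.

We turn to the variance estimators. Let $\hat D$ be the Jacobian of $\theta(v)$ at $\hat v$. Its last row equals that of $D$, and $|\hat D_j-D_j|\lesssim\beta_{*j}^2|\hat x|/s=o_p(|D_j|)$ for $j\le p$. By (\ref{smooth}),
\[
\hat D^\top J_n(\hat\theta)=\partial_vW(\hat v)=J_n^\circ+o_p(1)\quad\text{in }\cV .
\]
Therefore $\hat D^\top A_n(\hat\theta)\hat D=A^\circ+o_p(1)$, and $\hat D^\top\Gamma_n(\hat\theta)=\Gamma^\circ+o_p(1)$ uniformly in $(t,z)$. So $\hat\Psi=\hat D\{(A^\circ)^{-1}\Gamma^\circ+o_p(1)\}$, and
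\[
\sup|\hat\Psi_j-\Psi_j|=o_p(|D_j|),\qquad\sup|\hat\Phi_y-\Phi_y|=o_p(1/s).
\]
The functions $\Psi_j/|D_j|$ and $s\Phi_y$ are bounded in $\cV$. Lemma \ref{lim}(b) thus applies to any finite vector of them.

For a fixed law with $\beta_*\ne0$, $s$ is a positive constant and $\eps\asymp\tilde n^{-1/2}$. The matrix $\tilde nV(f)$ converges to (\ref{limcov}), and Lindeberg's theorem gives finite-dimensional convergence. The paths $y\mapsto\zeta(\Phi_y)$ are right-continuous with uniformly bounded $\bv$-norm. Hence $\delta\zeta(\Phi_y)$ and $(1-\delta)\zeta(\Phi_y)$ are differences of bounded monotone processes, and such processes satisfy the uniform central limit theorem \cite[Example 2.11.16]{VW}. Tightness follows from (\ref{split}). \qed

\medskip
\noindent{\it Proof of Theorem \ref{main}(iii).}
It remains to verify the lower bound required in Lemma \ref{lim}(c) for $\Psi_j/|D_j|$ and $s\Phi_y$. Terms that depend only on $t$ do not affect $\Var_t$, so
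\[
\frac1\tau\int_0^\tau R\Var_t(\Psi_j)\,dt=D_j(A^\circ)^{-1}D_j^\top\asymp|D_j|^2,\qquad
\frac1\tau\int_0^\tau R\Var_t(\Phi_y)\,dt\asymp|D^\top\dot m(y)|^2 .
\]
We must show that $|D^\top\dot m(y)|\gtrsim1/s$. The last coordinate of this vector is $m_*(y)\psi(y)/s$, where $\psi$ is the $x$-derivative at $v=0$ of the population version of $r$. The population versions of (\ref{ident}) and (\ref{glocal}) give $\psi(0)=1$ and $\psi'=\{\psi+O(s)\}/m_*$. Thus
\[
\psi(y)=\exp\Big(\int_0^y\frac{dt}{m_*(t)}\Big)+O(s),
\]
which is at least $1/2$ when $s$ is below a small constant. When $s$ exceeds that constant, we use the boundedness of $D^{-1}$ and $|\dot m(y)|\ge\Pi(y)\ge1$ to get $|D^\top\dot m(y)|\gtrsim1\gtrsim1/s$. \qed

\medskip
\noindent{\it Proof of Theorem \ref{main}(iv).}
We have $\theta_*\in\Theta_n$ on $\Omega_n$. By passing to subsequences, we may treat $\beta_*\ne0$ and $\beta_*=0$ separately.

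If $\beta_*\ne0$, then (\ref{score}) holds, and the description of $J_n^\circ$ gives $D^\top\Gamma_n(\theta_*)=\Gamma^\circ+O(\eta_n)$ uniformly. Also $\tau^{-1}\int_0^\tau R\Var_t(\Gamma^\circ)\,dt=A^\circ$. By Lemma \ref{lim}(c) and the Cram\'er--Wold device, $V(\Gamma^\circ)$ has eigenvalues of order $\eps^2$ and $V(\Gamma^\circ)^{-1/2}\M\Gamma^\circ$ is asymptotically standard normal. Since $D$ is invertible, Lemma \ref{lim}(b) shows that $S_n(\theta_*)$ converges in law to $\chi^2_{p+1}$.

If $\beta_*=0$, the last coordinates of $J_n$, $\Gamma_n$ and $U_n$ vanish at $\theta_*$. The first $p$ coordinates of $J_n$ equal $-z/m_n(t;\theta_*)$, and by C2 the corresponding block of $A$ has eigenvalues of order one. Lemma \ref{lim} applies to these coordinates in the same way and gives the limit $\chi_p^2$, which is stochastically smaller than $\chi^2_{p+1}$. \qed

\medskip
\noindent{\it Proof of Theorem \ref{lower}.}
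Under $P_0$, let $T$ be exponential with rate $\rho_*(Z)$. Let $C$ be the minimum of $\tau$ and an independent exponential variable with mean $\tau$. Then
\[
H(t,z)=P_0(\tilde T\ge t\mid Z=z)=\exp\{-t\rho_*(z)-t/\tau\},\qquad0\le t\le\tau .
\]
Let $Q_t$ be the probability law proportional to $e^{-t\rho_*}Q$, which is the law of $Z$ among those at risk.

\emph{Step 1: an alternative hazard.} For $(\beta,x)$ near $(\beta_*,0)$ and $r$ near 1, put
\[
G_r=r(\rho_*-1)-(\rho_\beta-1),\qquad\Delta_0=|x|+\|G_{1+x}\|_\infty,\qquad\omega=\|G_{1+x}\|_\infty+\tau|\beta_*|\Delta_0,
\]
with supremum norms over $\mathcal Z$. Assume that $\Delta_0$ is below a small constant. Define $\chi(t,r)$ by
\begin{equation}\label{constraint}
\int\frac{\rho_*}{\rho_*+(\chi-G_r)/r}\,dQ_t=1 .
\end{equation}
The left side decreases in $\chi$, with derivative bounded away from zero. It is at least 1 at $\chi=-\|G_r\|_\infty$ and at most 1 at $\chi=\|G_r\|_\infty$. So there is a unique root between these values, and it is smooth in $(t,r)$. At the root the integrand is $1+O(\|G_r\|_\infty)$, while $\partial_tQ_t$ has mass zero and bounded total variation. Implicit differentiation gives
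\[
|\chi|+|\partial_t\chi|\lesssim\|G_r\|_\infty,\qquad|\partial_r\chi|\lesssim|\beta_*|+\|G_r\|_\infty .
\]
Solve $r'=r-1+\chi(t,r)$ with $r(0)=1+x$. Since $G_r=G_{1+x}+(r-1-x)(\rho_*-1)$, Gronwall's inequality shows that the solution exists on $[0,\tau]$ and satisfies $|r-1|+|r'|\lesssim\Delta_0$. Consequently $\|G_{r(t)}\|_\infty\lesssim\omega$. Define
\[
\tilde\lambda=\frac{r'+\rho_\beta}{r}=\rho_*+\frac{\chi-G_r}r,\qquad\ell=\frac{\rho_*}{\tilde\lambda}.
\]
The bounds above give, on $[0,\tau]\times\mathcal Z$,
\begin{equation}\label{ell}
|\ell-1|\lesssim\omega,\qquad|\partial_t\ell|\lesssim\omega+|\beta_*|\Delta_0\lesssim\omega/\tau .
\end{equation}
Extend $r$ as a constant after $\tau$. The positive hazard $(r'+\rho_\beta)/r$ has survival function $\{r(0)/r(t)\}\exp\{-\rho_\beta\int_0^tr(y)^{-1}dy\}$. Integrating this from $t$ to infinity shows that the mean residual life is $r(t)/\rho_\beta$. Thus (\ref{model}) holds with parameters $(\beta,r)$.

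\emph{Step 2: an alternative law.} We complete $\tilde\lambda$ to a law for which the Kullback--Leibler divergence between the data distributions is $O(\omega^2/\eps^2)$.

If $n\tau\le\tilde n$, keep the law of $(C,Z)$. Even for the full cohort, the divergence is
\[
n\,\E_{P_0}\int_0^\tau Y\{\rho_*\log(\rho_*/\tilde\lambda)-\rho_*+\tilde\lambda\}\,dt\lesssim n\tau\omega^2 .
\]

If $\tilde n<n\tau$, choose the law of $(C,Z)$ so that
\[
\Pr(\tilde T\ge t,\ Z\in dz)=\ell(t,z)H(t,z)Q(dz),\qquad 0\le t\le\tau .
\]
This is possible. By (\ref{constraint}) at $t=0$, $\ell(0,z)Q(dz)$ is a probability law. By (\ref{ell}), the required censoring hazard before $\tau$ is
\[
\rho_*+1/\tau-\partial_t\ell/\ell-\tilde\lambda=\{1+O(\omega)\}/\tau>0 .
\]
The sub-density of the cases is $\tilde\lambda\ell H=\rho_*H$, as under $P_0$. By (\ref{constraint}), the marginal law of $\tilde T$ is also unchanged. Hence $(\tilde T,\delta,\delta Z)$ has the same law as under $P_0$, and subjects outside the subcohort contribute nothing to the divergence. For a subcohort member, the likelihood ratio is 1 at a failure and $1+O(\omega)$ at a censoring, whether before or at $\tau$. The total divergence is $O(\tilde n\omega^2)$.

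In both cases the new law satisfies C1--C4 and the hazard bound with a constant $K'$.

\emph{Step 3: the choice of $(\beta,x)$.} For $P_1$, take $x=c_4a_m$ and $\beta=b(x)$, with $c_4$ a small constant. Then $G_{1+x}=k_x$, and Lemma \ref{alg}(a) gives $\Delta_0\lesssim c_4$ and $\omega\lesssim sx\le c_4\eps$. The baselines differ at zero by $c_4a_m$. By (\ref{curve}), $|\beta-\beta_*|\asymp c_4|\beta_*|a_m$ and $|\beta_j|\asymp|\beta_{*j}|$ for each $j$. The latter shows that $s$, $a_m$ and $a_\beta$ change only by constant factors. If $\beta_*=0$, then $\omega=0$ and the two data distributions coincide.

If $|\beta_*|\ge\eps$, then $s\lesssim|\beta_*|$ implies $a_\beta\asymp|\beta_*|a_m$, and we take $P_2=P_1$. If $|\beta_*|<\eps$, take $x=0$ and $\beta=\beta_*+c_4\eps\be_1$ for $P_2$. Then $\Delta_0+\omega\lesssim c_4\eps\le c_4$, and $a_\beta\asymp\eps$ under both laws.

For small $c_4$, each divergence is at most $1/2$. By Pinsker's inequality, each total variation distance is then at most $1/2$. An estimator cannot be within less than half the separation of both parameter values, so its two error probabilities sum to at least $1/2$. This is Le Cam's two-point argument, and it proves the theorem. \qed

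\medskip
\noindent{\it Proof of Proposition \ref{incons}.}
Lemma \ref{emp}, with $\mathcal Z=[-K,K]^p$, does not use C4. It shows that $U_n^0$ converges in probability, uniformly on $|\beta|\le2K$, to a continuous function $U^0$. By (\ref{hazard}),
\[
U^0(\beta_*)=\int_0^\tau R(t)\Big\{\frac{m^0(t;\beta_*)}{m_*(t)}-1\Big\}\Cov_t(Z,\rho_*)\,dt .
\]
Here $m^0(t;\beta_*)=m_*(t)-m_*(\tau)\Pi(t)/\Pi(\tau)<m_*(t)$. Also $\Cov_t(\beta_*^\top Z,\rho_*)<0$, because $\rho_*$ is a strictly decreasing function of the nondegenerate variable $\beta_*^\top Z$. Hence $\beta_*^\top U^0(\beta_*)>0$, and $U^0$ is bounded away from zero near $\beta_*$. \qed

\end{document}
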